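\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=.89in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Pruning Theorem\\ Using the Marchenko--Pastur Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Pruning Theorem of Berlyand, Sandier, Shmalo and Zhang, which bounds the change in the classification confidence of a deep neural network when the small singular values of a weight layer are removed. The proof yields their explicit constant, for any depth, aspect ratio and i.i.d.\ noise allowed by their assumptions. Its only input from random matrix theory is the classical Marchenko--Pastur law. It also closes a gap in the original argument. Taken literally, the printed statement needs three amendments, concerning a matrix norm, the position of the cut, and conditioning on a rare event. We prove the amended statement and show by counterexamples that none of the three can be omitted.
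\end{abstract}

\tableofcontents

\section{Introduction}

Deep neural networks (DNNs) trained for classification often carry many more weights than they need. Random matrix theory (RMT) suggests what to discard. One models a weight layer as $W=R+S$, with $R$ random and $S$ deterministic of low rank, and keeps only the singular values of $W$ beyond the edge of the Marchenko--Pastur (MP) distribution. This gives a truncated matrix $W'$.

In \cite{BSSZ}, Berlyand, Sandier, Shmalo and Zhang supported this procedure by their Pruning Theorem (Theorem 5.4 of the arXiv version). It says that an object classified with enough confidence remains correctly classified when $W'$ replaces $W$. The required confidence is governed by an explicit constant $f_W$, which can be much smaller than the MP edge. The later works \cite{BBOS1,BBOS2} study the removal of $R$ itself, or of a component whose effect on the data is small in $\ell_\infty$. In \cite{ET}, the change of margin is computed for a truncation of the last layer. We know of no argument for the bound with constant $f_W$ other than the one in \cite{BSSZ}.

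Like that argument, ours passes from $W$ to $W'$ through $S$. It is simpler in three ways. First, the confidence is a minimum of Lipschitz functions, which removes the case analysis over the runner-up class and treats all depths at once. Second, one union bound disposes of $R$, in place of separate Chebyshev and Borell--TIS arguments. Third, $f_W$ appears as the largest length among $r$ almost orthogonal vectors, where $r$ is the rank of $S$. Thus Pythagoras' theorem replaces the padded unitary matrices and Gershgorin discs.

We also supply a step that is missing in \cite{BSSZ}. The Approximation Lemma of that paper is derived from the claim $\|W'-S\|\to f_W$, which is false (Example \ref{ex:gauss}). What is true is that $f_W$ bounds $W'-S$ on each \emph{fixed} unit vector. To see this one needs to know that $W'$ almost annihilates a fixed vector in the kernel of $S$. For Gaussian noise, the case written out in \cite{BSSZ}, this follows at once from symmetry. For general noise we deduce it from the MP law by computing one expectation. No local law or concentration inequality is used.

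Section \ref{sec:background} fixes the notation, and Section \ref{sec:results} states the results and compares them with the printed theorem. Appendix A lists the known results we use, Appendix B contains the whole proof, and Appendix C gives the counterexamples.

\section{Acknowledgements}

Several ideas below are borrowed. The passage through $S$, the use of products of matrix norms as Lipschitz constants, and the constant $f_W$ are from \cite{BSSZ}. Splitting an error into one piece for each spike is familiar in matrix denoising \cite{GD}, as is the fact that the left and right overlaps have the same sign \cite{Leeb}. Under stronger moment assumptions, the content of Lemma \ref{lem:key} is known from the study of bilinear forms of resolvents; see \cite{BMP} for centred matrices and \cite{HLNV} for non-centred ones. We prove it directly. In that proof, the removal of one row is standard \cite{BS}, the convexity step is taken from Yaskov \cite[proof of Lemma 3.2]{Yaskov}, and overlaps are read from a spectral measure as in \cite{Noiry}.

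\section{Background on deep learning}
\label{sec:background}

Consider a DNN $\phi$ with weight matrices $W_1,\dots,W_L$ and the coordinatewise absolute value $\lambda$ as activation. Its output before softmax, on an object $s$ of class $i(s)$, is $X=\lambda\circ W_L\circ\dots\circ\lambda\circ W_1s$. The \emph{classification confidence} is
\begin{equation}\label{eq:conf}
\delta X=\min_{j\ne i(s)}\big(X_{i(s)}-X_j\big).
\end{equation}
We prune one layer $W=W_b$, of size $N\times M$, and write $\delta X(s,\alpha_V)$ for the confidence when a matrix $V$ occupies this layer. The object and the other layers are deterministic and may depend on $N$ in any way.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|A\|_\infty=\max_i\sum_j|A_{ij}|$ for the operator norm on $\ell_\infty$. Let $z=\lambda\circ W_{b-1}\circ\dots\circ\lambda\circ W_1s$ be the input of layer $b$, and put
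\[
\Lambda_2=\prod_{l>b}\|W_l\|,\qquad \Lambda_\infty=\prod_{l>b}\|W_l\|_\infty,\qquad
g_\phi=\Lambda_2\|z\|,\qquad h_\phi=\Lambda_\infty\|z\|_1 .
\]

\section{Mathematical results}
\label{sec:results}

\subsection{Assumptions on the layer $W=R+S$}

Let $N\to\infty$ with $M/N\to c\in(0,\infty)$, and let $\lambda_+=(1+\sqrt c)^2$. The following are the hypotheses of the Pruning Theorem in \cite{BSSZ}. The limits are almost sure there; convergence in probability is enough here.

\medskip\noindent\textbf{Assumption 1:} The entries of $\sqrt N R$ are independent copies of a real random variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$, and $\|R\|\to\sqrt{\lambda_+}$.

\medskip\noindent\textbf{Assumption 2:} $S$ is deterministic, with singular value decomposition $S=\sum_{i=1}^r\sigma_iu_iv_i^T$. The rank $r$ and the values $\sigma_1>\dots>\sigma_r>0$ do not depend on $N$.

\medskip\noindent\textbf{Assumption 3:} The singular values $\sigma_1'\ge\sigma_2'\ge\cdots$ and the singular vectors $u_i',v_i'$ of $W$ satisfy
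\[
\sigma_i'\to g_{\sigma_i},\qquad \ip{u_i'}{u_j}^2\to\delta_{ij}\,g_{u_i},\qquad \ip{v_i'}{v_j}^2\to\delta_{ij}\,g_{v_i}\qquad(i,j\le r),
\]
for some constants $g_{\sigma_i},g_{u_i},g_{v_i}$.

\medskip
Assumption 3 is stated in the form it takes when every $\sigma_i$ exceeds the critical value $\bar\theta(\lambda_+)$ of \cite{BSSZ}, as their theorem requires. Their constant is
\begin{equation}\label{eq:fW}
f_W=\max_{i\le r}\Big(g_{\sigma_i}^2g_{v_i}+\sigma_i^2-2\sigma_ig_{\sigma_i}\sqrt{g_{u_i}g_{v_i}}\Big)^{1/2}.
\end{equation}
For $\epsilon>0$, the cut and the truncated matrix are
\[
\tau=\sqrt{\lambda_+}+\epsilon,\qquad W'=\sum_{i:\ \sigma_i'>\tau}\sigma_i'u_i'v_i'^T .
\]

\subsection{Key technical Lemma: the retained singular vectors miss a fixed direction in $\ker S$}

\begin{lem}\label{lem:key}
Under Assumptions 1 and 2, let $z=z_N$ be deterministic unit vectors with $Sz=0$. Then
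\[
\E\sum_{i:\ \sigma_i'>\tau}\ip{v_i'}{z}^2\to0 .
\]
\end{lem}

The proof is in Subsection \ref{sub:key}.

\begin{remark}\label{rem:gauss}
If $R$ is Gaussian, the lemma is immediate. The law of $W$ is invariant under rotations of $\ker S$, so the expectation is the same for all unit $z\in\ker S$. Averaging over an orthonormal basis of $\ker S$ bounds it by $\E\operatorname{rank}(W')/(M-r)$. This tends to $0$, because $\operatorname{rank}W'\le r$ whenever $\|R\|\le\tau$.
\end{remark}

\subsection{Pruning Theorem: how truncation changes the classification confidence}

\begin{thm}[Pruning Theorem]\label{thm:main}
Let Assumptions 1--3 hold and let $\epsilon>0$. Let $f>0$ satisfy $f\ge f_W$, and also $f\ge\sigma_i$ for those $i$, if any, with $g_{\sigma_i}\le\tau$. There are sequences $a(N)\to0$ and $C_\epsilon(N)\to0$ such that, with
\[
E'=\sqrt2\,(1+\epsilon)\min\{f,\sqrt{\lambda_+}\}\,g_\phi+a(N)\,h_\phi,
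\]
we have
\begin{equation}\label{eq:main}
\PP\Big(\big|\delta X(s,\alpha_{W'})-\delta X(s,\alpha_W)\big|\le E'\Big)\ge1-C_\epsilon(N).
\end{equation}
Consequently, for every $E\ge E'$ with $p=\PP(\delta X(s,\alpha_W)\ge E)>0$,
\begin{equation}\label{eq:cond}
\PP\Big(\delta X(s,\alpha_{W'})\ge0\ \Big|\ \delta X(s,\alpha_W)\ge E\Big)\ge1-C_\epsilon(N)/p .
\end{equation}
The sequence $a(N)$ depends only on the law of $\xi$. Neither sequence depends on the object, the depth or the other layers.
\end{thm}

The proof is in Subsection \ref{sub:main}.

\begin{remark}
In the intended situation the cut lies below all the outliers, that is, $\tau<g_{\sigma_r}$, and one takes $f=f_W$. The bracket in \eqref{eq:fW} equals $(g_{\sigma_i}\sqrt{g_{v_i}}-\sigma_i\sqrt{g_{u_i}})^2+\sigma_i^2(1-g_{u_i})$, so $f_W>0$ as soon as some $g_{u_i}<1$.
\end{remark}

\begin{remark}
Since \eqref{eq:main} is uniform in $s$, it also controls accuracy on a test set of any size. By Markov's inequality, with probability at least $1-C_\epsilon(N)^{1/2}$, the objects that have confidence above their threshold $E'$ and are misclassified after pruning form a fraction at most $C_\epsilon(N)^{1/2}$ of the test set.
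\end{remark}

\subsection{Comparison with the printed statement: three necessary amendments}
\label{sub:compare}

The threshold printed in \cite{BSSZ} is
\[
E^*=(1+\epsilon)\Big(\sqrt2\,(1+\epsilon)\min\{f_W,\sqrt{\lambda_+}\}\,g_\phi+a(N)h_\phi+b(N)\Big),\qquad a(N),\,b(N)\to0 .
\]
For $f=f_W$ our threshold is smaller, since it lacks the outer factor $1+\epsilon$ and the term $b(N)$. Apart from this gain, Theorem \ref{thm:main} differs from the printed text in three places.

\begin{itemize}
\item[(a)] \emph{The norm in $h_\phi$.} It is defined in \cite{BSSZ} as the largest column sum, but is used in the proof there as the operator norm on $\ell_\infty$, which is the largest row sum. We use row sums, as does the later paper \cite{BBOS2}.
\item[(b)] \emph{The cut.} The printed theorem has the constant $f_W$ for every $\epsilon$, while its proof keeps all $r$ outliers. We allow every $\epsilon$, and obtain $f_W$ whenever $\tau<g_{\sigma_r}$. An outlier that is cut contributes its $\sigma_i$.
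\item[(c)] \emph{The conditioning.} The remark following the theorem in \cite{BSSZ} presents the unconditional bound, our \eqref{eq:main}, as the more general form. It gives the printed conditional form when $p$ is bounded away from $0$, or more generally when $C_\epsilon(N)/p\to0$. The printed form has no restriction on $p$.
\end{itemize}

The literal statement cannot be proved, because omitting any one of these amendments makes it false.

\begin{prop}\label{prop:counter}
In each of the following cases there is a two-layer DNN, with square Gaussian $R$ and all $\sigma_i$ above the critical value $1$, such that for any $a(N),b(N)\to0$ the event $A=\{\delta X(s,\alpha_W)\ge E^*\}$ has positive probability for large $N$ and $\PP(\delta X(s,\alpha_{W'})\ge0\mid A)\to0$:
\begin{itemize}
\item[(a)] $h_\phi$ is defined by column sums, while $\tau<g_{\sigma_r}$ and $\PP(A)\to1$;
\item[(b)] $\tau>g_{\sigma_r}$, while $h_\phi$ is defined by row sums and $\PP(A)\to1$;
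\item[(c)] $\PP(A)$ is unrestricted, while $h_\phi$ is defined by row sums and $\tau<g_{\sigma_r}$.
\end{itemize}
\end{prop}

This is proved in Appendix C and plays no part in the proof of Theorem \ref{thm:main}.

\subsection{Simple example: a square Gaussian layer}

\begin{ex}\label{ex:gauss}
Let $M=N$, let $\xi$ be Gaussian and let $\sigma_r>1$. By Theorem \ref{thm:BGN}, Assumptions 1--3 hold with $\sqrt{\lambda_+}=2$, and \eqref{eq:fW} reduces to
\begin{equation}\label{eq:fgauss}
f_W=\max_{i\le r}\big(1+\sigma_i^{-2}-\sigma_i^{-4}\big)^{1/2}.
\end{equation}
One may take $a(N)=2N^{-3/8}$ as in \cite{BSSZ}, since $\PP(\|Rz\|_\infty>N^{-3/8})\le2N\exp(-N^{1/4}/2)$ for unit $z$.

The constant $f_W$ does not bound the operator norm of $W'-S$. For $r=1$, $\sigma_1=1.1$ and $\epsilon<0.009$ we have $f_W<1.07$, whereas
\[
\|(W'-S)v_1'\|\ge\sigma_1'-\sigma_1|\ip{v_1'}{v_1}|\to1.1+\tfrac1{1.1}-\sqrt{0.21}>1.5 .
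\]
So the bound by $f_W$ relies on the input vector being independent of $R$. In our proof this enters through Lemma \ref{lem:key}.
\end{ex}

\section{Appendix A: Known results on random matrices}

The proof uses the following theorem, which concerns eigenvalues only; see \cite[Theorem 3.6 and Section 3.3]{BS}.

\begin{thm}[Marchenko and Pastur \cite{MP}]\label{thm:MP}
Let the entries of the $N\times M$ matrix $\sqrt NR$ be independent copies of a variable of mean $0$ and variance $1$, and let $M/N\to c\in(0,\infty)$. Almost surely, the empirical eigenvalue distribution of $R^TR$ converges weakly to a deterministic probability measure $\mu$ supported in $[0,\lambda_+]$. For $t>0$, the numbers $m=c\int(x+t)^{-1}d\mu(x)$ and $\theta=1/(1+m)$ satisfy
\begin{equation}\label{eq:MP}
\theta=1-c+tm,\qquad \int\frac{d\mu(x)}{x+t}=\frac1{t+\theta}.
\end{equation}
\end{thm}

The next result is needed only for Example \ref{ex:gauss} and the counterexamples.

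\begin{thm}[The square Gaussian case; see \cite{BGN}]\label{thm:BGN}
Let $R$ be $N\times N$ with independent centred Gaussian entries of variance $1/N$. Let $S$ be deterministic with fixed nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. Almost surely $\|R\|\to2$, and for $i\le r$ the value $\sigma_i'$ tends to $\sigma_i+1/\sigma_i$ if $\sigma_i>1$ and to $2$ otherwise. If the $\sigma_i$ are distinct and exceed $1$, then Assumption 3 holds with $g_{u_i}=g_{v_i}=1-\sigma_i^{-2}$.
\end{thm}

\section{Appendix B: Proof of the Pruning Theorem}

\subsection{The coordinates of $Rz$ are small}
\label{sub:noise}

For a deterministic unit vector $z$, each coordinate of $\sqrt NRz$ has the law of $Y=\sum_jz_j\xi_j$, with $\xi_j$ independent copies of $\xi$. We claim that
\begin{equation}\label{eq:UI}
\omega(K):=\sup_{M,\,z}\E\big[Y^2\mathbf 1_{|Y|>K}\big]\to0\qquad(K\to\infty).
\end{equation}
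Given $\eta>0$, split $\xi=\xi'+\xi''$ into centred parts with $|\xi'|\le D$ for some constant $D$ and $\E\xi''^2\le\eta$. Then $Y=Y'+Y''$ with $\E Y'^4\le3D^4$ and $\E Y''^2\le\eta$. Since $\PP(|Y|>K)\le K^{-2}$, Cauchy--Schwarz gives $\omega(K)\le2\sqrt3D^2/K+2\eta$, which proves \eqref{eq:UI}.

By a union bound, $\PP(\|Rz\|_\infty>\delta)\le\delta^{-2}\omega(\delta\sqrt N)$. This tends to $0$ for every fixed $\delta>0$, and hence also when $\delta\to0$ slowly enough. So there is $a(N)\to0$, depending only on the law of $\xi$, such that
\begin{equation}\label{eq:noise}
\sup_{\|z\|=1}\PP\big(\|Rz\|_\infty>a(N)/2\big)\to0 .
\end{equation}

\subsection{Proof of the key technical Lemma \ref{lem:key}}
\label{sub:key}

For Gaussian noise, Remark \ref{rem:gauss} replaces this subsection.

\begin{proof}
Fix $t>0$, with $m,\theta$ as in Theorem \ref{thm:MP}. Let $w_k^T$ and $\bar w_k^T$ be the $k$th rows of $W$ and $S$, so that $\E w_kw_k^T=I/N+\bar w_k\bar w_k^T$. Put
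\[
G=(W^TW+t)^{-1},\qquad G_k=(W^TW-w_kw_k^T+t)^{-1},\qquad \theta_k=\frac1{1+w_k^TG_kw_k}\in(0,1].
\]
Both matrices have norm at most $1/t$, and $G_k$ is independent of $w_k$. The difference $G-(R^TR+t)^{-1}$ has rank at most $2r$ and norm at most $1/t$, so $\frac1N\E\tr G\to m$. The Sherman--Morrison formula gives $Gw_k=\theta_kG_kw_k$, and so
\begin{equation}\label{eq:SM}
G_k-G=\theta_kG_kw_kw_k^TG_k,\qquad I-tG=\sum_k\theta_kG_kw_kw_k^T .
\end{equation}
For every deterministic unit vector $x$, independence gives
\begin{equation}\label{eq:bound}
\sum_k\E(x^TG_kw_k)^2\le t^{-2}\big(1+\|S\|_F^2\big)=O(1).
\end{equation}
By the first identity in \eqref{eq:SM}, it follows that $\frac1N\sum_k\E G_k=\E G+O(1/N)$ in operator norm. We now use the second identity twice.

\emph{Its trace} reads $M-t\tr G=\sum_k(1-\theta_k)$. Hence $\frac1N\sum_k\E\theta_k\to1-c+tm=\theta$. On the other hand, $\frac1N\sum_k\E\theta_k^{-1}=1+\frac1N\E\tr G+O(1/N)\to\theta^{-1}$. Since $\theta_k\le1$,
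\[
\frac1N\sum_k\E(\theta_k-\theta)^2\le\frac1N\sum_k\E\big(\theta_k-2\theta+\theta^2\theta_k^{-1}\big)\to0 .
\]
As $Sz=0$, we have $w_k^Tz=(Rz)_k$. Splitting according to whether $\sqrt N|w_k^Tz|\le K$, we get
\begin{equation}\label{eq:weighted}
\sum_k\E\big[(\theta_k-\theta)^2(w_k^Tz)^2\big]\le\frac{K^2}N\sum_k\E(\theta_k-\theta)^2+\omega(K).
\end{equation}
Letting $N\to\infty$ and then $K\to\infty$ shows that the left side tends to $0$.

\emph{Its quadratic form at $z$} reads $1-tz^TGz=\sum_k\theta_k(z^TG_kw_k)(w_k^Tz)$. By Cauchy--Schwarz, \eqref{eq:bound} and \eqref{eq:weighted}, replacing each $\theta_k$ by $\theta$ changes the expectation by $o(1)$. Since $\E w_kw_k^Tz=z/N$, we obtain
\[
1-t\,\E z^TGz=\frac\theta N\sum_k\E z^TG_kz+o(1)=\theta\,\E z^TGz+o(1).
\]
Thus $\E z^TGz\to1/(t+\theta)=\int(x+t)^{-1}d\mu(x)$ for every $t>0$.

Complete the $v_i'$ to an orthonormal eigenbasis of $W^TW$, and let $\nu_N=\E\sum_{i=1}^M\ip{v_i'}{z}^2\delta_{\sigma_i'^2}$. This is a probability measure on $[0,\infty)$ with $\int(x+t)^{-1}d\nu_N(x)=\E z^TGz$. By the continuity theorem for Stieltjes transforms, $\nu_N\to\mu$ weakly. Since $\tau^2>\lambda_+$, we conclude that $\nu_N((\tau^2,\infty))\to0$.
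\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sub:main}

\begin{proof}
\emph{Step 1: the network.} Write $\delta X(s,\alpha_V)=F(Vz)$. By \eqref{eq:conf}, $F$ is a minimum of functions that are $\sqrt2\Lambda_2$-Lipschitz in $\ell_2$ and $2\Lambda_\infty$-Lipschitz in $\ell_\infty$. So $F$ has the same two Lipschitz constants. Comparing $W'z$ with $Wz$ directly, and then through $Sz$, gives
\begin{align*}
|F(W'z)-F(Wz)|&\le\sqrt2\,\Lambda_2\,\tau\|z\|\le\sqrt2\,(1+\epsilon)\sqrt{\lambda_+}\,g_\phi,\\
|F(W'z)-F(Wz)|&\le\sqrt2\,\Lambda_2\|(W'-S)z\|+2\Lambda_\infty\|Rz\|_\infty .
\end{align*}
The first line uses $\|W'-W\|\le\tau$ and $\lambda_+\ge1$. In view of \eqref{eq:noise} and $\|z\|\le\|z\|_1$, the bound \eqref{eq:main} will follow from
\begin{equation}\label{eq:approx}
\sup_{\|z\|=1}\PP\big(\|(W'-S)z\|>(1+\epsilon)f\big)\to0,
\end{equation}
with $C_\epsilon(N)$ the sum of the suprema in \eqref{eq:noise} and \eqref{eq:approx}. Then \eqref{eq:cond} follows too, because a confidence of at least $E'$ can become negative only by changing by more than $E'$.

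\emph{Step 2: the layer.} It suffices to prove \eqref{eq:approx} along an arbitrary sequence of deterministic unit vectors $z$. From now on $o(1)$ tends to $0$ in probability, and we discard events whose probability tends to $0$.

By Weyl's inequality $\sigma'_{r+1}\le\|R\|\le\tau$. Hence $W'=\sum_{i\le r}\chi_i\sigma_i'u_i'v_i'^T$, where $\chi_i=\mathbf 1_{\sigma_i'>\tau}$. Write $z=\sum_{i\le r}\beta_iv_i+z_0$ with $Sz_0=0$. Lemma \ref{lem:key} gives $\chi_i\ip{v_i'}{z_0}=o(1)$, so by Assumption 3
\[
(W'-S)z=\sum_{i\le r}\beta_id_i+o(1),\qquad d_i=\chi_i\sigma_i'\ip{v_i'}{v_i}u_i'-\sigma_iu_i .
\]
Assumption 3 also gives $\ip{d_i}{d_j}=o(1)$ for $i\ne j$. Since $\sum_i\beta_i^2\le1$,
\[
\|(W'-S)z\|^2\le\max_{i\le r}\|d_i\|^2+o(1).
\]

If $\chi_i=0$, then $g_{\sigma_i}\le\tau$ because $\sigma_i'\to g_{\sigma_i}$, and $\|d_i\|=\sigma_i\le f$. If $\chi_i=1$, put $q_i=\ip{u_i'}{u_i}\ip{v_i'}{v_i}$. Then
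\[
\sqrt{\lambda_+}+\epsilon<\sigma_i'=u_i'^T(R+S)v_i'\le\sqrt{\lambda_+}+\sigma_iq_i+o(1),
\]
so $q_i>0$. Therefore $q_i=\sqrt{g_{u_i}g_{v_i}}+o(1)$, and by \eqref{eq:fW}
\[
\|d_i\|^2=\sigma_i'^2\ip{v_i'}{v_i}^2+\sigma_i^2-2\sigma_i\sigma_i'q_i\le f_W^2+o(1).
\]
In both cases $\|d_i\|^2\le f^2+o(1)$, which proves \eqref{eq:approx}.
\end{proof}

\section{Appendix C: Counterexamples to the literal statement}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
One construction serves all three cases. Take $L=2$, $b=1$, two classes, $i(s)=1$, and $R$ square Gaussian. Let $0\le\sigma\le1.1$ and $0<\epsilon\le0.01$, let $w$ be a unit vector orthogonal to $e_2$, and let $B$ be a large constant, fixed before $N\to\infty$. Put
\[
S=\sigma we_1^T+B^2e_2e_2^T,\qquad s=e_1+\frac{e_2}B,\qquad
W_2=\frac1{\sqrt2}\begin{pmatrix}\phantom{-}w^T+3.995\,e_2^T/B\\-w^T+4.005\,e_2^T/B\end{pmatrix}.
\]
All constants in $O(\cdot)$ below are absolute. We have $g_\phi=1+O(1/B)$. The column sums of $W_2$ are bounded in $N$, and so are its row sums when $w=e_1$. Thus $h_\phi$ is bounded in each case below, and
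\begin{equation}\label{eq:Estar}
E^*=\sqrt2\,(1+\epsilon)^2f_W+O(1/B)+o(1).
\end{equation}
Here $f_W$ is given by \eqref{eq:fgauss}, in which the singular value $B^2$ contributes $1+O(1/B)$.

Let $|x|$ denote the coordinatewise absolute value. If $x_2=B+O(1)$ and $|\ip w{|x|}|\le3.2$, both entries of $W_2|x|$ are positive, and the function $F$ of Subsection \ref{sub:main} equals
\begin{equation}\label{eq:F}
F(x)=\sqrt2\,\big(\ip w{|x|}-0.005\big)+O(1/B).
\end{equation}
Suppose $\|R\|\le2.01$ and $V\in\{W,W'\}$. Then $\|V-S\|\le4.02$, so $Vs=Ve_1+Be_2+O(1/B)$ in Euclidean norm. Also $\|Ve_1\|\le\|We_1\|\le3.11$. Therefore
\begin{equation}\label{eq:margin}
\delta X(s,\alpha_V)=\sqrt2\,\big(\ip w{|Ve_1|}-0.005\big)+O(1/B).
\end{equation}

\emph{Case (a).} Take $w=(N-1)^{-1/2}\sum_{j\ne2}e_j$. Choose $\sigma>1$ so close to $1$ that $f_W<1.1$ and $(\sigma+1/\sigma)\sqrt{1-\sigma^{-2}}<0.001$. Then choose $\epsilon<\sigma+1/\sigma-2$. With $Z$ standard normal, the law of large numbers and Theorem \ref{thm:BGN} give
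\[
\ip w{|We_1|}\to\E|\sigma+Z|\ge\E|1+Z|>1.16,\qquad
\|W'e_1\|\to(\sigma+1/\sigma)\sqrt{1-\sigma^{-2}}<0.001 .
\]
Since $1.155>1.01^2\cdot1.1$, formulas \eqref{eq:Estar} and \eqref{eq:margin} show that, with probability tending to $1$, the event $A$ holds and $\delta X(s,\alpha_{W'})<0$.

\emph{Case (b).} Take $w=e_1$, $\sigma=1.1$ and $\epsilon=0.01$. Since $1.1+1/1.1<2.01$, only the outlier due to $B^2$ is kept, and $W'e_1\to0$ by Theorem \ref{thm:BGN}. Also $\ip w{|We_1|}=|1.1+R_{11}|\to1.1$. Since $(1+\epsilon)^2f_W<1.091<1.095$, we conclude as in (a).

\emph{Case (c).} Take $w=e_1$, $\sigma=0$ and $\epsilon=0.01$. Now $S$ has rank one and $E^*=1.0201\sqrt2+O(1/B)+o(1)$. Let $H$ be the upper left $2\times2$ block of $R$, extended by zeros. The event $A$ depends only on $H$. By \eqref{eq:F}, it occurs whenever $R_{11}\in[1.03,1.04]$ and the other three entries of the block lie in $[-1,1]$. So $\PP(A)\ge e^{-0.55N}$ for large $N$. On the other hand,
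\[
\PP(\|H\|>1.1)\le\PP(\chi^2_4>1.21N)=(1+0.605N)e^{-0.605N}.
\]
Hence $\PP(\|H\|\le1.1\mid A)\to1$.

Unconditionally $\|H\|\to0$. Applying Theorem \ref{thm:BGN} to a fixed, sufficiently fine finite net of $2\times2$ blocks $H_0$, we see that
\[
\sup_{\|H_0\|\le1.1}\|R-H+H_0\|\le2.01
\]
with probability tending to $1$. This event is independent of $A$. Thus $\PP(\|R\|\le2.01\mid A)\to1$.

When $\|R\|\le2.01$, we have $W'=\sigma_1'u_1'v_1'^T$ with $\sigma_1'\ge B^2-2.01$. The first row of $S$ vanishes, so $\sigma_1'|\ip{u_1'}{e_1}|=|e_1^TRv_1'|\le2.01$. It follows that
\[
\ip w{|W'e_1|}=|\ip{u_1'}{e_1}|\,\|W'e_1\|=O(B^{-2}),
\]
and \eqref{eq:margin} gives $\delta X(s,\alpha_{W'})<0$.
\end{proof}

\end{document}
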